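\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{problem}{Problem}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\eps}{\epsilon}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}
\title{Learning convex bodies is exponentially hard, and no harder}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that the number of random and membership queries needed to learn a convex body in $\RR^d$ to within $\eps$ is $(\Theta(1)/\eps)^{(d-1)/2}$, and that the number of random samples needed without membership queries is $(\Theta(1)/\eps)^{(d+1)/2}$. The implied constants depend on neither $d$ nor $\eps$. For fixed small $\eps$ the answer is therefore $2^{\Theta(d)}$, whereas the best previous upper bound was $2^{O(d\log d)}$. The main step is a short description of a convex body by the low frequencies of optimal transport potentials.
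\end{abstract}

\section{Introduction}

An unknown convex body $K\subseteq\RR^d$ is presented by two oracles. The \emph{random oracle} returns a uniform point of $K$, and the \emph{membership oracle} says whether a given point lies in $K$. How many queries does it take to find a set that differs from $K$ in an $\eps$ fraction of its volume? We count queries only and allow unlimited computation. We determine the answer up to a constant factor in $\eps$, in all dimensions at once.

Goyal and Rademacher~\cite{GR} proved that $2^{\Omega(\sqrt{d/\eps})}$ queries are necessary when $8/d\le\eps\le1/8$, and suggested that $2^{\Omega(\sqrt d)}$ might be optimal. That is essentially the right order for the related problem of learning from labeled Gaussian examples~\cite{KOS}. For algorithms that use only the random oracle, Kur, Dagan and Rakhlin~\cite{KDR} showed that the expected error after $n$ samples is at least $cn^{-2/(d+1)}$. This corresponds to $(c/\eps)^{(d+1)/2}$ samples.

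The known upper bounds are larger by a factor of about $d^{d/2}$. The convex hull of the sample does worst on the ball~\cite{Groemer}, where for large $n$ it misses a fraction of order $d\,n^{-2/(d+1)}$ of the volume (see \cite[Remark 5]{KDR}). Indeed, a polytope inscribed in the ball needs $d^{\Omega(d)}$ vertices to capture a constant fraction of it~\cite{GRS}. The estimator of Diakonikolas, Kane and Stewart~\cite{DKS} for log-concave densities uses $(Cd/\eps)^{(d+5)/2}\log^2(1/\eps)$ samples. See \cite{GHK} for a recent account. To our knowledge, no bound of the form $2^{O(d)}$ was known, even for constant $\eps$ and with both oracles.

As in \cite{GR}, the error $\dist(K,L)$ is the total variation distance between the uniform distributions on $K$ and $L$.

\begin{theorem}\label{thm:main}
There are absolute constants $c,C>0$ such that the following hold for all $d\ge2$ and $0<\eps\le1/8$.
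\begin{enumerate}
\item[(a)] There is a distribution on convex bodies $K\subseteq\RR^d$ with this property. If a randomized algorithm makes at most $q$ random and membership queries in total, and its output $L$ satisfies $\Pr(\dist(K,L)\le\eps)\ge1/2$, then
\[
q\ge c\,(1+c/\eps)^{(d-1)/2}.
\]
\item[(b)] There is an algorithm that, for every convex body $K\subseteq\RR^d$, makes at most $(C/\eps)^{(d-1)/2}$ random and membership queries and outputs a convex body $L$ with $\Pr(\dist(K,L)\le\eps)\ge0.9$.
\item[(c)] The guarantee in (b) can also be achieved with $(C/\eps)^{(d+1)/2}$ random samples and no membership queries.
\end{enumerate}
\end{theorem}

Part (a) raises the bound of \cite{GR} to $2^{\Omega(d\log(1/\eps))}$ in the same model, and removes the restriction $\eps\ge8/d$. Part (b) shows that (a) is optimal, and part (c) shows that the bound of \cite{KDR} is optimal. The lower bound is the easy part. It combines the classical construction by removal of caps \cite{Dudley,Bronshtein,KDR} with the codes and decision trees of \cite{GR}. Our main contribution is the upper bound. It rests on a metric entropy estimate for convex bodies, Theorem~\ref{thm:entropy}. The exponent $(d-1)/2$ in that estimate is due to Dudley and Bronshtein \cite{Dudley,Bronshtein}; what is new is that its base does not grow with $d$.

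\paragraph{An informal outline of the proof.} For the lower bound we place about $\eps^{-(d-1)/2}$ caps of height about $\eps$ on a ball, with little overlap, and remove some of them. A learner must find out about most caps, and a query reveals $O(1)$ bits.

For the upper bound we must describe $K$ with few bits. The usual way is to locate the boundary everywhere to relative precision $\eps/d$, and this is what costs $d^{d/2}$. Instead we write the uniform measure on $K$ as a mixture of $2^{O(d)}$ strongly log-concave measures. Each of them is the image of one fixed measure under the gradient of a convex function $\psi$. The third derivatives of $\psi$ have $L^2$ norm $O(\sqrt d)$. Hence the frequencies of $\psi$ below $\sqrt{d/\eps}$ determine it to within $O(\eps^{3/2}/d)$, and these frequencies amount to only $(C/\eps)^{d/2}$ numbers. An integration by parts shows that this precision for $\psi$ gives precision $O(\eps)$ for $K$.

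The exponents $d/2$ and $(d-1)/2$ are interchangeable unless $\eps$ is exponentially small. In that range we can afford a very accurate first approximation of the boundary, which we then refine locally. Finally, the learner tests all short descriptions against the sample.

\section{Preliminaries}

We write $|A|$ for the volume of a set or the size of a finite set, and $|x|$ for the Euclidean (Hilbert--Schmidt) norm of a vector, matrix or tensor. The unit ball of $\RR^m$ is $\BB^m$, or $\BB$; thus $1\le|\sqrt m\,\BB^m|\le C^m$. The gauge of $K$ is $\|\cdot\|_K$ and its polar is $K^\circ$. ``Symmetric'' means symmetric about the origin. The letters $c,C$ denote positive absolute constants that may change from line to line. We have
\[
\dist(K,L)=1-\frac{|K\cap L|}{\max(|K|,|L|)}=\frac{\max(|K\setminus L|,|L\setminus K|)}{\max(|K|,|L|)}.
\]

We use the following standard facts; see \cite{AGM} for the first three.
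\begin{enumerate}
\item[(F1)] Let $A\subseteq\RR^d$ be a convex body with centroid $0$. Then $-A\subseteq dA$, $|A\cap-A|\ge2^{-d}|A|$ (Milman--Pajor) and $|A-A|\le4^d|A|$ (Rogers--Shephard). Every halfspace containing $0$ contains at least $1/e$ of the volume of $A$ (Gr\"unbaum).
\item[(F2)] A symmetric convex body $B\subseteq\RR^d$ satisfies $|B||B^\circ|\le|\BB|^2$ (Santal\'o), and has a linear image between $\BB$ and $\sqrt d\,\BB$. Every convex body $A\subseteq\RR^d$ contains an ellipsoid of volume at least $d^{-d}|A|$ (John).
\item[(F3)] A symmetric convex body in $\RR^d$ has a linear image of volume $|\sqrt d\,\BB|$ that is covered by $C^d$ translates of $\sqrt d\,\BB$ (Milman).
\item[(F4)] With probability at least $0.99$, a sample of size $C(v/\alpha)\ln(2/\alpha)$ meets every set of probability at least $\alpha$ in a given family of VC-dimension $v$ \cite{BEHW}. Halfspaces have $v=d+1$ and ellipsoids have $v=O(d^2)$.
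\end{enumerate}

We also need the optimal transport map. In the next statement, smoothness is \cite[Theorem 1]{CF}. The Hessian bound is Caffarelli's contraction theorem~\cite{Caffarelli}, in the form of \cite[Theorem 1]{FGP} after rescaling.

\begin{theorem}[Brenier, McCann, Caffarelli]\label{thm:OT}
Let $\nu=e^{-V}du$ be a probability measure on $\RR^d$, and let $\mu=e^{-W}1_K\,dx$ be a probability measure on a convex body $K$. Suppose that $V,W$ are smooth on $\RR^d$, with $0\preceq D^2V\preceq I$ and $D^2W\succeq\kappa I$, $\kappa>0$. Then there is a smooth function $\psi$ with $0\prec D^2\psi\preceq\kappa^{-1/2}I$ whose gradient maps $\RR^d$ into $K$ and pushes $\nu$ to $\mu$. In particular,
\begin{equation}\label{eq:MA}
e^{-W(\nabla\psi)}\det D^2\psi=e^{-V}.
\end{equation}
\end{theorem}

Let $\Pi_E$ be the orthogonal projection onto a subspace $E$ of $L^2(\RR^m)$. Let $\Pi_\lambda$ be the projection onto the functions whose Fourier transform is supported in $\lambda\BB$, so that $\|h-\Pi_\lambda h\|_2\le\|\nabla h\|_2/\lambda$. The next lemma is the trace argument familiar from the work of Landau and Pollak~\cite{LP}.

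\begin{lemma}\label{lem:fourier}
For every bounded measurable $U\subseteq\RR^m$ and $\lambda>0$ there is a subspace $E\subseteq L^2(\RR^m)$ with $\dim E\le|U|(C\lambda/\sqrt m)^m$ such that, for all $h\in L^2(\RR^m)$,
\[
\|h-\Pi_Eh\|_2\le2\|h1_{U^c}\|_2+2\|h-\Pi_\lambda h\|_2 .
\]
\end{lemma}
\begin{proof}
The contraction $Th=\Pi_\lambda(1_Uh)$ has $\tr T^*T=(2\pi)^{-m}|U||\lambda\BB|$. Let $E$ be spanned by the eigenvectors of $T^*T$ with eigenvalue above $1/4$. Then $\dim E\le4\tr T^*T$, and
\begin{align*}
\tfrac34\|h-\Pi_Eh\|_2^2\le\|h\|_2^2-\|Th\|_2^2
&=\|h1_{U^c}\|_2^2+\|(I-\Pi_\lambda)(1_Uh)\|_2^2\\
&\le3\|h1_{U^c}\|_2^2+2\|h-\Pi_\lambda h\|_2^2 .\qedhere
\end{align*}
\end{proof}

\section{A large family of separated bodies}

Disjoint caps would cover only an exponentially small part of the sphere. We therefore choose the caps at random and let them overlap.

\begin{lemma}\label{lem:packing}
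Let $n\ge2$ and $0<h\le1/4$. There is a family $\FF$ of convex bodies in $\BB^n$, each of volume at least $|\BB^n|/2$, with pairwise distances at least $h/1152$ and
\[
\ln|\FF|\ge\tfrac1{48}(2h)^{-(n-1)/2}.
\]
\end{lemma}
\begin{proof}
For a unit vector $u$, consider the cap $\{x\in\BB^n: x\cdot u>1-h\}$. Let $v$ be its volume and $\omega$ the fraction of the sphere that it covers. The cap lies in the half-ball erected on its base, whose radius is at most $\sqrt{2h}$. Comparing surface areas gives $\omega\le\frac12(2h)^{(n-1)/2}$. With $\sigma(s)=s(2-s)$,
\[
\frac{v}{\omega|\BB^n|}=\frac n{n-1}\cdot\frac{\int_0^h\sigma^{(n-1)/2}ds}{\int_0^h\sigma^{(n-3)/2}ds}\in[h/3,\,4h].
\]
For the lower estimate we used that $\sigma\ge s$, and that $\sigma^{(n-3)/2}$ is $s^{-1/2}$ times a nondecreasing function.

Take $N=\lfloor1/(2\omega)\rfloor\ge1/(4\omega)$ caps with independent uniform directions. Their total volume is at most $2h|\BB^n|$. A fixed point lies in a given cap with probability at most $\omega$. So the \emph{private part} of a cap, meaning the part in no other cap, has expected volume at least $v/2$. Hence, for some choice of directions, $N'\ge N/3$ of the caps have private parts of volume at least $v/4$.

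By the Gilbert--Varshamov bound there are at least $e^{N'/8}$ subsets of these $N'$ caps, any two of which differ in at least $N'/4$ caps. Removing each subset from $\BB^n$ gives the family $\FF$. Two members have symmetric difference of volume at least $Nv/48\ge h|\BB^n|/576$.
\end{proof}

\section{Proof of the lower bound}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Let $\FF$ be a finite family of bodies with pairwise distances above $2\eps$, each filling at least an $\alpha$ fraction of a common container. Let $K$ be uniform in $\FF$. By rejection sampling from the container, a random query can be simulated with at most $1/\alpha$ membership queries in expectation. Stop the simulation when it would exceed $4q/\alpha$ queries. By Markov's inequality it still succeeds with probability at least $1/4$.

For each setting of its random choices, the simulation is a binary decision tree with at most $2^{4q/\alpha}$ leaves. Each leaf is correct for at most one member of $\FF$. Thus
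\begin{equation}\label{eq:tree}
q\ge\tfrac\alpha4\left(\log_2|\FF|-2\right).
\end{equation}

If $\eps\le10^{-4}$, apply Lemma~\ref{lem:packing} with $n=d$ and $h=2500\eps$. Here $\alpha=1/2$ and $1/(2h)\ge1+10^{-4}/\eps$.

If $\eps>10^{-4}$, we amplify by products, as in \cite{GR}. Let $k=2000$ and suppose $d\ge2k$. Apply the lemma with $n=\lfloor d/k\rfloor$ and $h=1/4$, and replace each body $K$ by $K^k\times[0,1]^{d-kn}$. The new distances are at least $1-(1-1/4608)^k>1/4$. Here $\alpha=2^{-k}$ and $n-1\ge(d-1)/(3k)$.

In both cases \eqref{eq:tree} gives $q\ge c(1+c/\eps)^{(d-1)/2}-1$. For small $c$ this is trivially true in the remaining case, where $\eps>10^{-4}$ and $d<2k$. Also, the uniform distribution on three disjoint balls forces $q\ge1$. The better of the two distributions gives $q\ge\frac c2(1+c/\eps)^{(d-1)/2}$.
\end{proof}

When $\eps\le10^{-4}$, the simulation needs a membership query only for proposals that fall in a cap, so a random sample costs just $O(\eps)$ queries. This recovers the bound $(c/\eps)^{(d+1)/2}$ of \cite{KDR} for algorithms that only sample.

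\section{A small family of approximating bodies}

A \emph{frame} is a pair of symmetric convex bodies $B,P\subseteq\RR^d$ with
\[
B\subseteq P\subseteq4dB,\qquad|P|\le16^d|B| .
\]
We will see that $C^d$ samples produce a frame that, after a translation, encloses the unknown body. Fix a frame, and let $\KK$ be the set of convex bodies $K$ with $B\subseteq K\subseteq P$. Let $H(\eps)$ be the natural logarithm of the least number of classes of $\dist$-diameter at most $\eps$ into which $\KK$ can be split. Invertible linear maps do not change $H$.

\begin{theorem}\label{thm:entropy}
$H(\eps)\le(C/\eps)^{(d-1)/2}$ for all $d\ge2$ and $0<\eps\le1/8$.
\end{theorem}

The theorem follows from two propositions, which we prove in turn.

\begin{proposition}\label{prop:moderate}
For every $a>0$ there is a constant $C_a$ such that $H(\eps)\le(C_a/\eps)^{d/2}$ whenever $e^{-ad}\le\eps\le1/8$.
\end{proposition}

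\begin{proposition}\label{prop:fine}
$H(\eps)\le C^{d^2}+(C/\eps)^{(d-1)/2}$ whenever $0<\eps\le1/8$.
\end{proposition}

Indeed, choose an absolute constant $a$ such that $C^{d^2}\le\eps^{-(d-1)/2}$ for $\eps\le e^{-ad}$. Proposition~\ref{prop:fine} covers this range. For larger $\eps$, use Proposition~\ref{prop:moderate} and $\eps^{-1/2}\le e^{ad/2}$. In proving either proposition it is enough to obtain classes of diameter $C\eps$, since we may rescale $\eps$.

\subsection{Moderate accuracy: Transport potentials}

In this subsection $e^{-ad}\le\eps\le1/8$, and constants may depend on $a$.

\paragraph{The source measure.} Put $P$ in the position given by (F3). The covering implies $P\subseteq C^d\BB$. Let $B_1=B\cap\sqrt d\,\BB$. By symmetry and the Brunn--Minkowski inequality, no translate of $\sqrt d\,\BB$ meets $B$ in a larger volume, so $|B_1|\ge C^{-d}|B|\ge c^d$. It follows that
\[
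c^d\,\BB\subseteq B_1,\qquad|B_1^\circ|\le(C/d)^d .
\]
The inclusion holds because a slab of width $t$ in $\sqrt d\,\BB$ has volume at most $C^dt$. The inequality is (F2).

Let $p(u)=\max_{x\in B_1}u\cdot x$. The convex function $\max_{x\in B_1}(u\cdot x-|x|^2/2)$ lies between $p-d/2$ and $p$. Its gradient is the nearest point map onto $B_1$, which is $1$-Lipschitz. Convolve this function with a smooth probability density supported in $\BB$, and add a constant to obtain $V$ such that $\nu=e^{-V}du$ is a probability measure. Then
\begin{equation}\label{eq:V}
\nabla V\in B\cap\sqrt d\,\BB,\qquad0\preceq D^2V\preceq I,\qquad\int e^{p/2}\,d\nu\le C^d .
\end{equation}
The last bound holds because $V-p$ is within $2d$ of a constant, and $\int e^{-p/2}=2^d\int e^{-p}$. We write $\|\cdot\|_\nu$ for the norm of $L^2(\nu)$.

\paragraph{The target measures.} For $z\in\ZZ^d$ let
\[
w_z(x)=\frac{e^{-|x-z|^2/2}}{\sum_{z'\in\ZZ^d}e^{-|x-z'|^2/2}} .
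\]
For fixed $x$ these weights form a product distribution on $\ZZ^d$, and $D^2(-\ln w_z)(x)$ is its covariance matrix. This matrix is diagonal, and its $i$th entry is a fixed positive continuous periodic function of $x_i$. Hence $D^2(-\ln w_z)\succeq\kappa I$ for an absolute constant $\kappa>0$.

The product structure also gives $\sum_zw_z(x)e^{|x-z|^2/4}\le C^d$. Let $Z$ be the set of lattice points within distance $R\sqrt d$ of $P$, for a large constant $R$. Then
\begin{equation}\label{eq:Z}
|Z|\le C^d,\qquad\sum_{z\notin Z}w_z(x)\le\eps\quad\text{for }x\in P,
\end{equation}
where the first bound uses the covering of $P$.

For $K\in\KK$ and $z\in Z$, let $\mu_{K,z}$ be the probability measure proportional to $w_z1_K$. Let $\psi_{K,z}$ be the potential that Theorem~\ref{thm:OT} gives for $\nu$ and $\mu_{K,z}$, normalized to vanish at $0$.

The first lemma is the key point: bodies with close potentials are close.

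\begin{lemma}\label{lem:stability}
Let $K,L\in\KK$. If $\|\psi_{L,z}-\psi_{K,z}\|_\nu\le\eps^{3/2}/d$ for all $z\in Z$, then $\dist(K,L)\le18\eps$.
\end{lemma}
\begin{proof}
Fix $z\in Z$, and write $\chi=\psi_{L,z}-\psi_{K,z}$, $T=\nabla\psi_{L,z}$ and $\eta=\eps/d$. Let $g\ge0$ be a smooth convex function that vanishes on $K$, has bounded Hessian, and satisfies $\nabla g\in B^\circ$. The vector field $Y=(\nabla g)\circ T$ has three properties:
\[
g(T)\le Y\cdot\nabla\chi,\qquad\operatorname{div}Y\ge0,\qquad Y\cdot\nabla V\le1_{\{T\notin K\}} .
\]
The first is convexity of $g$, since $T-\nabla\chi=\nabla\psi_{K,z}\in K$. The second holds because $\operatorname{div}Y=\tr(D^2g(T)\,D^2\psi_{L,z})$ and both matrices are positive semidefinite. The third holds because $\nabla V\in B$, and $\nabla g=0$ on $K$.

The field $Y$ is bounded with bounded derivative, and $\chi$ is Lipschitz. So we may integrate by parts:
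\begin{align*}
\int_{\{\chi>-\eta\}}g(T)\,d\nu
&\le\int Y\cdot\nabla(\chi+\eta)_+\,d\nu
=\int(\chi+\eta)_+\,(Y\cdot\nabla V-\operatorname{div}Y)\,d\nu\\
&\le\int_{\{T\notin K\}}\Bigl(2\eta+\frac{\chi^2}\eta\Bigr)d\nu
\le\frac{2\eps}d\,\mu_{L,z}(L\setminus K)+\frac{\eps^2}d .
\end{align*}
Take for $g$ the convolution of $(\|x\|_K-1-1/j)_+$ with a smooth probability density supported in $B/j$, and let $j\to\infty$. The inequality between the two ends then holds for $g(x)=(\|x\|_K-1)_+$.

This function exceeds $4\eps/d$ outside $K'=(1+4\eps/d)K$. Chebyshev's inequality gives $\nu(\chi\le-\eta)\le\eps$. So the left side is at least $\frac{4\eps}d(\mu_{L,z}(L\setminus K')-\eps)$, and
\[
\mu_{L,z}(L\setminus K')\le\tfrac12\mu_{L,z}(L\setminus K)+2\eps .
\]
Multiply by $\int_Lw_z$, sum over $z\in Z$, and use \eqref{eq:Z} to get
\[
|L\setminus K'|\le\tfrac12|L\setminus K|+3\eps|L| .
\]
Since $|K'\setminus K|\le(e^{4\eps}-1)|K|\le6\eps|K|$, we obtain $|L\setminus K|\le6\eps|L|+12\eps|K|$. The same holds with $K$ and $L$ exchanged.
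\end{proof}

The second lemma says that the potentials are smooth on average. It is essentially the third derivative estimate of Kolesnikov~\cite{Kolesnikov}. We give a proof by McCann's interpolation argument~\cite{McCann}, which avoids boundary terms.

\begin{lemma}\label{lem:third}
$\|D^3\psi_{K,z}\|_\nu\le\sqrt{d/\kappa}$.
\end{lemma}
\begin{proof}
Write $\psi=\psi_{K,z}$, $A=D^2\psi$ and $\mu_{K,z}=e^{-W}1_K\,dx$. Fix a coordinate $i$, and let subscripts $\pm$ denote evaluation at $u\pm te_i$. The map $S=\frac12(\nabla\psi_++\nabla\psi_-)$ takes values in $K$. It is injective, being the gradient of a strictly convex function. Put
\[
J_t=\frac{\det\frac12(A_++A_-)}{\sqrt{\det A_+\det A_-}}\ge1 .
\]
By convexity of $W$, equation \eqref{eq:MA}, and $D^2V\preceq I$,
\[
1\ge\int e^{-W(S)}\det DS\,du\ge\int e^{-(V_++V_-)/2}J_t\,du\ge e^{-t^2/2}\int J_t\,d\nu .
\]
At each point, $J_t=1+\frac{t^2}2|A^{-1/2}(\partial_iA)A^{-1/2}|^2+o(t^2)$ as $t\to0$. Fatou's lemma, applied to $(J_t-1)/t^2$, gives
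\[
\int|A^{-1/2}(\partial_iA)A^{-1/2}|^2\,d\nu\le1 .
\]
As $A\preceq\kappa^{-1/2}I$, this implies $\|\partial_iA\|_\nu^2\le1/\kappa$. Now sum over $i$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:moderate}]
Let $\tau=\eps^{3/2}/(60d^2)$, and note that $\tau\ge c^d$. Call the functions $\psi_{K,z}$, for $z\in Z$, together with their first and second partial derivatives, the \emph{data} of $K$. Each datum $f$ satisfies $|f|\le C^d(1+|u|)\le C^d(1+p)$. By \eqref{eq:V}, if $U=\{p\le R'd\}=R'dB_1^\circ$ for a large constant $R'$, then
\[
\|f\|_\nu\le C^d,\qquad\|f1_{U^c}\|_\nu\le\tau,\qquad|U|\le C^d .
\]
Let $\lambda=C_1\sqrt{d/\eps}$ for a large constant $C_1$, and take $E$ from Lemma~\ref{lem:fourier}. Then $\dim E\le(C/\eps)^{d/2}$.

Split the ball of radius $C^d$ in $E$ into $\exp(Cd\dim E)$ cells of diameter at most $\tau$. Classify $K$ by recording, for each datum $f$, the cell that contains $\Pi_E(fe^{-V/2})$. There are at most $3d^2|Z|\le C^d$ data, so the logarithm of the number of classes is at most $(C/\eps)^{d/2}$.

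Let $K,L$ be in the same class, let $z\in Z$, and put $\chi=\psi_{L,z}-\psi_{K,z}$. Let $f$ be a partial derivative of $\chi$ of order $0$, $1$ or $2$, and let $h=fe^{-V/2}$. Then
\[
\|\Pi_Eh\|_2\le\tau,\qquad\|h1_{U^c}\|_2\le2\tau,\qquad\|\nabla h\|_2\le\|\nabla f\|_\nu+\tfrac{\sqrt d}2\|f\|_\nu .
\]
Lemma~\ref{lem:fourier} gives $\|f\|_\nu\le5\tau+\frac2\lambda\|\nabla f\|_\nu+\frac{\sqrt d}\lambda\|f\|_\nu$. Since $\lambda\ge2\sqrt d$, the last term can be absorbed on the left. Taking the $\ell_2$ norm over the at most $d^2$ derivatives of order $j$,
\[
\|D^j\chi\|_\nu\le\frac4\lambda\|D^{j+1}\chi\|_\nu+10d\tau\qquad(j=0,1,2).
\]
These three inequalities and Lemma~\ref{lem:third} yield, for large $C_1$,
\[
\|\chi\|_\nu\le(4/\lambda)^3\cdot2\sqrt{d/\kappa}+30d\tau\le\eps^{3/2}/d .
\]
By Lemma~\ref{lem:stability}, each class has diameter at most $18\eps$.
\end{proof}

\subsection{High accuracy: Gauge functions}

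We now work on the boundary, in dimension $m=d-1$. We need the entropy bound of Birman and Solomyak~\cite{BS} for Sobolev classes, with explicit dependence on $m$.

\begin{lemma}\label{lem:sobolev}
Let $U\subseteq\RR^m$ be compact and let $a,b>0$.
\begin{enumerate}
\item[(i)] Let $\mathcal G$ be a set of smooth maps $\RR^m\to\RR^k$ supported in $U$, with $\|DG-DG'\|_1\le b$ for all $G,G'\in\mathcal G$. Then $\mathcal G$ splits into at most $\exp\bigl(k|U|(Cb/(a\sqrt m))^m\bigr)$ classes of $L^1$-diameter at most $a$.
\item[(ii)] The smooth functions $h$ supported in $U$ with $\|D^2h\|_1\le b$ split into at most $\exp\bigl(|U|(Cb/(am))^{m/2}\bigr)$ classes of $L^1$-diameter at most $a$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) We pass to $L^2$ by the Mazur map $\Phi(v)=v/\sqrt{|v|}$, which satisfies
\[
\tfrac12|\Phi(v)-\Phi(w)|^2\le|v-w|\le(|\Phi(v)|+|\Phi(w)|)\,|\Phi(v)-\Phi(w)| .
\]
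Consider a subset of $\mathcal G$ of diameter at most $2s$. After subtracting one member from all, each member has $\|G\|_1\le2s$ and $\|DG\|_1\le b$. Put $F=\Phi\circ G$, so that $\|F\|_2\le\sqrt{2s}$. For $\theta\sim N(0,\lambda^{-2}I)$, Plancherel's theorem gives
\[
2(1-e^{-1/2})\|F-\Pi_\lambda F\|_2^2\le\mathbb E\|F(\cdot+\theta)-F\|_2^2\le2\,\mathbb E\|(DG)\theta\|_1\le2b/\lambda .
\]
Take $\lambda=Cb/s$. Lemma~\ref{lem:fourier}, applied to each coordinate, gives $\|F-\Pi_EF\|_2\le\sqrt s/9$.

Split the ball of radius $\sqrt{2s}$ in $E^k$ into $C^{k\dim E}$ cells of diameter at most $\sqrt s/9$. If $\Pi_EF$ and $\Pi_EF'$ share a cell, then $\|F-F'\|_2\le\sqrt s/3$. By Cauchy--Schwarz, $\|G-G'\|_1\le2\sqrt{2s}\cdot\sqrt s/3\le s$. So halving the diameter adds at most $k|U|(Cb/(s\sqrt m))^m$ to the logarithm of the number of classes. The diameter of $\mathcal G$ is finite by the Poincar\'e inequality, and summing over $s=a,2a,4a,\dots$ proves (i).

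(ii) Apply (i) to the gradients, with $(\sqrt{ab},2b)$ in place of $(a,b)$. Within each class apply (i) to the functions themselves, with $(a,\sqrt{ab})$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:fine}]
By (F2), assume $[-1,1]^d\subseteq B\subseteq[-d,d]^d$. We classify bodies separately in the cones over the $2d$ facets of the cube, and then take the common refinement. Consider the facet $Q\times\{1\}$, where $Q=[-1,1]^m$, and put $f_K(y)=\|(y,1)\|_K$. The parts of $K$ and of $K\triangle L$ in this cone have volumes
\begin{equation}\label{eq:cone}
\frac1d\int_Qf_K^{-d}\qquad\text{and}\qquad\frac1d\int_Q|f_K^{-d}-f_L^{-d}| .
\end{equation}
Let $f$ be the convolution of $f_K$ with a fixed smooth even probability density. Take its support so small that $(1-\eps)f_K^{-d}\le f^{-d}\le f_K^{-d}$ and $f\le3$ on $2Q$, for every $K\in\KK$. Then $f$ is smooth and convex, $f\ge1/(4d^2)$, and $\nabla f\in B_0^\circ$, where $B_0=\{y:(y,0)\in B\}$. In particular, $f$ is $1$-Lipschitz for the $\ell_\infty$ norm.

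\emph{A first approximation.} Let $r=1/(8d^3)$ and $\delta=c_0^d\le r$, for a small constant $c_0$. By rounding values on a grid, we split the functions $f$ into classes of uniform diameter at most $\delta$ on $2Q$. The logarithm of the number of classes is at most $(C/\delta)^m\ln(C/\delta)\le C^{d^2}$. Fix a class and a member $f_0$.

For $f$ in the class, put $\xi=f-f_0$. On each axis-parallel segment in $2Q$ we have $|\xi'|\le2$ and, by convexity, $\int|\xi''|\le4$. Integration by parts then gives $\int(\xi')^2\le8\delta$. So on any axis-parallel cube of side $2r$ in $2Q$,
\begin{equation}\label{eq:xi}
\int(|\xi|+|\nabla\xi|)\le C^d\sqrt\delta\,r^m .
\end{equation}

\emph{Local coordinates.} Let $\zeta\ge0$ be a smooth even function supported in $rQ$, with $\sum_{j\in r\ZZ^m}\zeta(\cdot-j)=1$ and with first and second derivatives bounded by $C^d$. A product of rescaled copies of a one-variable function will do. Note that $\int\zeta=r^m$. Put
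\[
\tilde f=r^{-m}\zeta*f_0+|y|^2/(4d^2),\qquad M_y=D^2\tilde f(y)\succeq I/(2d^2).
\]
Since $B_0\subseteq dQ$, the map $\nabla\tilde f$ sends $2Q$ injectively into $2B_0^\circ$. The central section of $B$ is its largest parallel section, so $|B|\le2d|B_0|$. By (F2) and the volume formula for cones,
\[
\int_{2Q}\det M_y\,dy\le2^m|B_0^\circ|\le\frac{C^d|\BB^m|^2}{|B|},\qquad\int_{2Q}f_0^{-m}\le3d|P| .
\]
By Cauchy--Schwarz, as in the classical bound on affine surface area, $\int_{2Q}(\det M_y/f_0^m)^{1/2}\le(C/\sqrt m)^m$. Hence some translate of the lattice $r\ZZ^m$ satisfies
\begin{equation}\label{eq:asa}
r^m\sum_{j\in\Gamma}\bigl(\det M_j/f_0(j)^m\bigr)^{1/2}\le(C/\sqrt m)^m,
\end{equation}
where $\Gamma$ is the set of its points in $(1+r)Q$. The functions $\zeta_j=\zeta(\cdot-j)$, $j\in\Gamma$, sum to $1$ on $Q$.

\emph{Refinement.} Let $h_j=\zeta_j\xi$. For a positive semidefinite matrix the Hilbert--Schmidt norm is at most the trace. Also $\int\zeta_jD^2f_0\preceq r^mM_j$, and $\int\zeta_jD^2f=\int\zeta_jD^2f_0+\int\xi D^2\zeta_j$. With \eqref{eq:xi}, these facts give
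\begin{align*}
\int|M_j^{-1/2}D^2h_j\,M_j^{-1/2}|
&\le\int\zeta_j\tr\bigl(M_j^{-1}(D^2f+D^2f_0)\bigr)+C^d\sqrt\delta\,r^m\\
&\le2mr^m+C^d\sqrt\delta\,r^m\le3mr^m,
\end{align*}
provided $c_0$ is small enough. Apply Lemma~\ref{lem:sobolev}(ii) in the coordinates $M_j^{1/2}y$; the Jacobian cancels in the ratio $b/a$. It splits the possible functions $h_j$ into classes of $L^1(dy)$-diameter at most $\eps r^mf_0(j)/d$. The logarithm of the number of classes is at most
\[
(2r)^m\sqrt{\det M_j}\,\Bigl(\frac{Cd}{\eps f_0(j)}\Bigr)^{m/2}.
\]
By \eqref{eq:asa}, the sum of these bounds over $j\in\Gamma$ is at most $(C/\eps)^{m/2}$.

\emph{The error.} Suppose that $f$ and $\bar f$ fall in the same class for every $j$. On $j+rQ$ both are within a factor $1+1/d$ of $f_0(j)$. Therefore
\begin{align*}
\int_Q|f^{-d}-\bar f^{-d}|
&\le Cd\sum_jf_0(j)^{-d-1}\|h_j-\bar h_j\|_1
\le C\eps\sum_jr^mf_0(j)^{-d}\\
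&\le C\eps\int_{(1+2r)Q}f^{-d}\le C\eps\int_Qf^{-d}.
\end{align*}
In the last step we rescaled by $1+2r$, which changes $f$ by a factor of at most $1+1/d$. Summing \eqref{eq:cone} over the facets gives $|K\triangle L|\le C\eps(|K|+|L|)$ for bodies in the same class of the common refinement.
\end{proof}

\section{Proof of the upper bounds}

We first find a frame, and then choose among representatives of the classes.

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
Let $g$ be the centroid of $K$. For $y\in K$, the point $(y+g)/2$ is the centroid of $(y+K)/2\subseteq K$. By (F1), each halfspace containing this point has probability at least $2^{-d}/e$. By (F4), the convex hull $A$ of $C^d$ samples contains $(K+g)/2$ with probability at least $0.99$. Assume that it does.

Move the origin to the centroid of $A$, and put $B=A\cap-A$ and $P=2(A-A)$. By (F1) this is a frame, and $B\subseteq K\subseteq K-K\subseteq P$.

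Let $\delta=\eps/5$. By Theorem~\ref{thm:entropy} there is a list $\mathcal L$ of convex bodies, depending only on the frame and $\delta$, such that $\ln|\mathcal L|\le(C/\eps)^{(d-1)/2}$ and some $L^*\in\mathcal L$ has $\dist(K,L^*)\le\delta$. Draw $n=\lceil C(1+\ln|\mathcal L|)/\delta\rceil$ new samples. Among the members of $\mathcal L$ that miss at most $2\delta n$ of them, output one of least volume. Call it $L$.

By Chernoff's bounds, $L^*$ fails the test with probability at most $e^{-\delta n/3}$. A body that misses more than a $4\delta$ fraction of $K$ passes with probability at most $e^{-\delta n/2}$. So with probability at least $0.99$,
\[
|K\cap L|\ge(1-4\delta)|K|\qquad\text{and}\qquad|L|\le|L^*|\le|K|/(1-\delta).
\]
These inequalities imply $\dist(K,L)\le5\delta$.
\end{proof}

Membership queries save a factor $\eps$ because only samples near the boundary carry information. To locate the boundary we adapt Dudley's method of projecting from a distant sphere~\cite{Dudley}.

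\begin{lemma}\label{lem:sandwich}
There is an absolute constant $C_0$ with the following property. Given a frame with $B\subseteq K\subseteq P$ and $0<\gamma\le1$, one can find a convex body $A$ with $A\subseteq K\subseteq(1+\gamma)A$ using at most $d^{C_0d}\gamma^{-(d-1)/2}$ membership queries.
\end{lemma}
\begin{proof}
By (F2), assume $\BB\subseteq K\subseteq R\BB$ with $R=4d^{3/2}$. Suppose we know a convex body $A$ with
\[
\BB\subseteq A\subseteq K\subseteq A+4t\BB,\qquad t\le R .
\]
We show how to replace $4t$ by $2t$ using $d^{Cd}t^{-(d-1)/2}$ queries. The lemma follows by starting from $A=\BB$, $t=R$ and repeating, since $A+\gamma\BB\subseteq(1+\gamma)A$.

Let $S$ be a $\sqrt t$-net of the sphere of radius $3R$, with $|S|\le d^{Cd}t^{-(d-1)/2}$. Write $\rho_K(s)$ for the Euclidean distance from $s$ to $K$. For $s\in S$ put
\[
X_s=\{x\in K:|x-s|\le\rho_K(s)+t\},\quad
Y_s=\{x\in(1+4t)A:|x-s|\le\rho_A(s)+t\}.
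\]
The set $Y_s$ is known and contains $X_s$. The points of $Y_s/(1+4t)$ lie in $K$, within distance $\rho_K(s)+9Rt$ of $s$. Shrinking this set by the factor $1/(9R)$ towards the point of $K$ nearest to $s$ moves it into $X_s$. Hence $|X_s|\ge(45R^2)^{-d}|Y_s|$, and by (F2), $X_s$ contains an ellipsoid of volume at least $d^{-Cd}|Y_s|$. By (F4) there is a set of $d^{Cd}$ points that meets all such ellipsoids in $Y_s$. Query these points for every $s$, and let $A'$ be the convex hull of $A$ and the points found to lie in $K$. Then $\rho_{A'}\le\rho_K+t$ on $S$.

Let $x\in K\setminus A'$, and let $v$ be the unit vector pointing to $x$ from its nearest point in $A'$. Choose $s\in S$ within $\sqrt t$ of the point where the ray from $x$ in direction $v$ meets the sphere. Then $\ell=(s-x)\cdot v\ge2R-\sqrt t\ge1$, and
\[
\ell+\rho_{A'}(x)\le\rho_{A'}(s)\le|s-x|+t\le\sqrt{\ell^2+t}+t\le\ell+2t .
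\]
Thus $K\subseteq A'+2t\BB$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Let $\gamma=d^{4C_0}\eps$. If $\gamma>1/d$, then $1/\eps\le C^d$ and (b) follows from (c). Otherwise, find a frame as above and apply Lemma~\ref{lem:sandwich}. This costs at most $C^d+\eps^{-(d-1)/2}$ queries.

Now simulate the remaining $n\le(C/\eps)^{(d+1)/2}$ samples by rejection sampling from $(1+\gamma)A$. A proposal is accepted with probability at least $1/e$. It needs a query only if it lies outside $A$, which has probability at most $\gamma d$. So the expected number of queries is at most
\[
e\gamma dn\le(C/\eps)^{(d-1)/2}.
\]
Stop with an arbitrary output if $100$ times this bound is reached. This adds at most $0.01$ to the probability of failure.
\end{proof}

\section{Discussion}

Theorem~\ref{thm:main} takes its simplest form when it is solved for $\eps$.

\begin{corollary}
For all $d\ge2$ and $q\ge1$, the least error that can be guaranteed with probability $1/2$ using $q$ random and membership queries lies between $cq^{-2/(d-1)}$ and $Cq^{-2/(d-1)}$.
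\end{corollary}

In the same way, the least error from $n$ samples is of order $n^{-2/(d+1)}$, with absolute constants. The convex hull thus has the optimal rate in each fixed dimension, but its worst-case error for large $n$ is too large by a factor of order $d$.

Our descriptions of a body do not come from polytopes with few vertices or facets, and we do not obtain a bound for that kind of approximation; see \cite{GHK}. We also leave the base of the exponential undetermined. Finally, our learner searches a list of doubly exponential length, although it sees only exponentially many points.

\begin{problem}
For fixed $\eps$, can every convex body in $\RR^d$ be learned from random samples in time $2^{O(d)}$?
\end{problem}

\end{document}
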